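# Near-optimal deterministic and learning-augmented algorithms for smoothed online clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study $k$-chasing with the costs that arise in smoothed online clustering, such as the $k$-means cost. When the cost is a weighted $\Gamma$th power of distance, the best known deterministic competitive ratio is $(k\,\mathrm{polylog}\,k)^{\Gamma}$, and the lower bound is $k$. We prove that the ratio is $k^{1+o(1)}$ for every fixed $\Gamma$, with an algorithm that works in every metric space. The main step shows that the $k$-server problem tolerates noise. An online procedure, SNAP, turns requests that are known only up to an error radius into exact requests, losing a factor $k^{o(1)}$ in radius and in offline cost, plus a negligible additive term. We also obtain a deterministic learning-augmented clustering algorithm that is $(1+\epsilon)$-consistent and $k^{1+o(1)}\mathrm{poly}(1/\epsilon)$-robust, regardless of dimension, diameter and weights.

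## 1 INTRODUCTION

In *smoothed online clustering*, a decision-maker maintains $k$ centers in a metric space while weighted points arrive. Each point is charged a power of its distance to the nearest center, and each center is charged the distance it moves. The first power gives online $k$-median and the second gives online $k$-means. These metrical task systems (MTS) are the motivating cases of the *$k$-chasing* problem of Bubeck et al. (2021). They contain the $k$-server problem, so no deterministic algorithm is better than $k$-competitive (Manasse et al., 1988).

The $k$-server problem itself is now understood. Its deterministic ratio is $k$ (Coester et al., 2026b), and its randomized ratio is $\mathcal O(\log^2k)$ (OpenAI, 2026). Random sampling transfers such bounds to $k$-median (Bartal et al., 2001; Bubeck et al., 2021). Coester et al. (2026a) treat objectives that are norms of distances or radii, including deterministic $\mathcal O(k)$-competitive algorithms on the line. All of these objectives scale linearly with distance. For $\Gamma$th powers, the reduction of Bubeck et al. (2021) raises the ratio to the power $\Gamma$, giving about $k^2$ for $k$-means.

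The loss comes from noise. A center that is close to a point pays almost nothing for it, so the point locates an offline center only approximately. Passing the point to a $k$-server algorithm adds this error to the offline cost, where it is multiplied by $k$. The reduction therefore needs relative error $\mathcal O(1/k)$.

Machine-learned advice meets a second obstacle. The DART algorithm of Christianson et al. (2023) is $(1+\epsilon)$-consistent at a factor $2^{\mathcal O(1/\epsilon)}$ in robustness, which they show is necessary for general MTS. They propose smoothed clustering as an application. However, their polynomial, diameter-free bound for $k$-chasing holds only on the line and only for $\alpha$-polyhedral costs, which excludes $k$-means. They ask whether subexponential robustness is possible in other spaces. Recent sharper tradeoffs (Chen et al., 2026) concern exact $k$-server requests.

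This leaves the following question: *Is smoothed online clustering essentially as easy as the $k$-server problem, with and without advice?*

**Contributions.** We show that it is, up to a factor $k^{o(1)}$ and the degree of a polynomial in $1/\epsilon$. Table 1 summarizes the bounds.

Our main result is an online denoising theorem (Theorem 3.1). It lowers the precision that a $k$-server algorithm needs from $1/k$ to $k^{-o(1)}$. We deduce a deterministic $k^{1+o(1)}$-competitive algorithm for $k$-means, for every fixed power of distance, and for well-conditioned costs (Theorem 4.1). The exponent of $k$ is optimal. Finally, we obtain robustness polynomial in $1/\epsilon$ in every metric space (Theorem 5.1), answering the question of Christianson et al. (2023) for clustering costs.

Table 1: Bounds in general metric spaces for fixed $\Gamma$. All are deterministic except DART.

| Costs | Reference | Consistency | Competitive ratio or robustness |
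|---|---|---|---|
| Powers up to $\Gamma$ | Bubeck et al. (2021) | — | $(k\,\mathrm{polylog}\,k)^\Gamma$ |
| | DART applied to the above | $1+\epsilon$ | $2^{\mathcal O(1/\epsilon)}(k\,\mathrm{polylog}\,k)^\Gamma$ |
| | **This work** | — | $\boldsymbol{k^{1+o(1)}}$ |
| | **This work** | $\boldsymbol{1+\epsilon}$ | $\boldsymbol{k^{1+o(1)}/\epsilon+\mathcal O(k/\epsilon^{\Gamma+2})}$ |
| $\kappa$-well-conditioned | Bubeck et al. (2021) | — | $\kappa k^2\,\mathrm{polylog}\,k$ |
| | **This work** | — | $\boldsymbol{\kappa k^{1+o(1)}}$ |

Several ingredients are borrowed. Linearizing costs and sampling requests follow Bubeck et al. (2021). Steering a deterministic algorithm by the distribution of a randomized one goes back to Ben-David et al. (1994). Charging by ratios of ball sizes is the region-growing idea used by Fakcharoenphol et al. (2004). Our hierarchy of expiring centers is in the spirit of merge-and-reduce (Bentley and Saxe, 1980).

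**Notation.** We write $u^+=\max\{u,0\}$, and $B(c,r)$ for a closed ball. A configuration $\mathbf x$ is a multiset of $k$ points. Then $d(\mathbf x,\mathbf y)$ is the minimum matching distance, and $d(v,\mathbf x)$ is the distance from $v$ to the nearest point of $\mathbf x$.

## 2 MODEL & PRELIMINARIES

### 2.1 $k$-Chasing

There are $k$ servers in a metric space $(X,d)$, all starting at $x_0$. Other starting positions change competitive bounds only by an additive constant. At time $t$, a cost $g_t:X\to[0,\infty]$ arrives with a center $v_t$ satisfying $g_t(v_t)=0$. The algorithm chooses $\mathbf x_t$ and pays
$$d(\mathbf x_t,\mathbf x_{t-1})+\min_{x\in\mathbf x_t}g_t(x).$$
We write $\mathrm C_{\rm ALG}(1,t)$ for its cost through time $t$, and $\mathrm C_{\rm ALG}$ for its total cost.

**Definition 2.1.** *ALG is $c$-**competitive** if $\mathrm C_{\rm ALG}\le c\,\mathrm C_{\rm OPT}+a$, with $a$ independent of the cost sequence. Given an advice algorithm ADV, it is $c$-**consistent** if $\mathrm C_{\rm ALG}\le c\,\mathrm C_{\rm ADV}$, and $r$-**robust** if it is $r$-competitive for every ADV.*

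We use two results on the $k$-server problem.

**Fact 2.2** (Coester et al., 2026b). *In every metric space, from a common starting point, the work function algorithm (WFA) pays at most $k$ times the offline optimum.*

**Fact 2.3** (OpenAI, 2026). *For every metric space and initial configuration, some randomized online algorithm has expected cost at most $C_k\mathrm C_{\rm OPT}+a_0$ on every fixed finite request sequence. Here $C_k=\mathcal O(\log^2(k+1))$, and $a_0$ does not depend on the sequence.*

### 2.2 Sharp Costs

The next class slightly enlarges the well-sharpened functions of Bubeck et al. (2021).

**Definition 2.4.** *For $\theta,\beta\ge1$, a cost $g$ with center $v$ is $(\theta,\beta)$-**sharp** if $0<d(x,v)\le\theta\, d(y,v)$ implies*
$$\min\left\{1,\frac{g(x)}{d(x,v)}\right\}\le\beta\,\frac{g(y)}{d(y,v)}.$$

A *clustering cost of degree at most $\Gamma$* has the form $g(x)=w\,d(x,v)^p$, with $w\ge0$ and $1\le p\le\Gamma$. It is $(\theta,\theta^{\Gamma-1})$-sharp for every $\theta$. A *$\kappa$-well-conditioned* cost satisfies $w\,d(x,v)^2\le g(x)\le\kappa w\,d(x,v)^2$, and is $(\theta,\kappa\theta)$-sharp.

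### 2.3 Imprecise Requests

An *imprecise request* is a pair $(v_t,\delta_t)$ with $\delta_t>0$. The offline player may serve it for free from anywhere in $B(v_t,\delta_t)$. Its optimal cost is
$$\mathrm C^\circ=\inf_{\mathbf y_1,\dots,\mathbf y_T}\sum_{t=1}^T\Big[d(\mathbf y_t,\mathbf y_{t-1})+\big(d(v_t,\mathbf y_t)-\delta_t\big)^+\Big].$$
The radii may vary arbitrarily over time.

## 3 DENOISING THE $k$-SERVER PROBLEM

SNAP (Algorithm 1) answers each imprecise request with an exact point $p_t$. It repeats earlier outputs whenever it can, since a server that stays at such a point serves the repetition for free.

Given a parameter $N$, let $n$ be the least integer with $n^3\ge2\log_2N$ and $n\ge n_0$, where $n_0\ge20$ is a sufficiently large absolute constant. Put
$$A=2^n,\qquad S=n^2,\qquad b=2^S,\qquad r_j=A^j,\qquad \rho_j=\frac{r_j}{10S}\quad(j\in\mathbb Z).$$
Each output has a *level* $\mathrm{lev}(t)$. It is a *copy*, an answer from a *lease*, or *fresh*. A lease has a level and a center, and stays *live* until it has given $b$ answers.

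> **Algorithm 1: SNAP$(N)$**
>
> Set $p_0=x_0$ and $\mathrm{lev}(0)=-\infty$. Process request $(v_t,\delta_t)$ as follows, stopping at the first output.
>
> 1. Let $\ell_t$ be the least multiple of $2n+1$ with $r_{\ell_t}\ge\delta_t$.
> 2. For $j=\ell_t+2n,\ \ell_t+2n-2,\ \dots,\ \ell_t+2$:
>    - Let $s<t$ be the latest time with $\mathrm{lev}(s)<j$ and $d(p_s,v_t)\le3r_j$, if there is one.
>    - **If** $s$ exists and $d(p_s,v_t)\le r_j$: output the copy $p_s$ at level $j$, unless output $s$ has already been copied $b$ times at level $j$. In that case, *skip* to the next $j$.
>    - **Else if** a live lease of level $j-1$ has its center within $r_{j-1}$ of $v_t$: output the answer of one such lease, at level $j-1$.
>    - **Else** open a lease of level $j-1$ with center $v_t$, and continue.
> 3. Output the fresh point $v_t$ at level $\ell_t$.

A lease answers with earlier outputs of lower level, which we call its *hints*. A lease of level $j$ opened at time $t_0$ runs RECALL$(t_0,0)$ on the requests subsequently sent to it.

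> **Algorithm 2: RECALL$(h,m)$, with hint $h$ and depth $m$**
>
> If $m=S$, answer one request with $p_h$ and return. Otherwise do the following twice.
>
> 1. Answer the next request with $p_h$.
> 2. At each further request, check whether some output $h'$ made since the lease's previous answer has $\mathrm{lev}(h')<j$ and $d(p_{h'},p_h)\le\rho_j$. While there is none, answer with $p_h$.
> 3. Once there is one, run RECALL$(h',m+1)$, starting with the current request.

A call of depth $m$ gives at least $2^{S-m}$ answers before returning, so the lease can always give its $b$ answers.

Each part of the design has a specific purpose. An old output may have been abandoned by the offline servers, so leases expire. Nesting $n$ levels of leases still makes fresh outputs rare. A server may also be needed at finer requests, so a lease must follow nearby outputs of lower level. Those outputs may belong to other servers and lead the lease astray. RECALL therefore returns to each hint once, which yields $2^S$ answers within $S$ steps of the first hint. Finally, copies prevent an isolated moving server from being charged at every scale.

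**Theorem 3.1.** *For $N\ge\max\{k,16\}$, there is $\lambda=\exp\big(\mathcal O((\log N)^{2/3}\log\log N)\big)$ with the following property. In every metric space and on every input, SNAP$(N)$ satisfies $d(p_t,v_t)\le\lambda\delta_t$ for all $t$, and the offline $k$-server cost of $p_1,\dots,p_T$ is at most*
$$\lambda\,\mathrm C^\circ+\frac1N\sum_{t=1}^T\delta_t.$$

The proof, in Supplementary Section A, has two parts. We first assign each output to an offline server and bound how errors propagate between levels. We then charge the errors to offline movement, so that the total charge does not grow with the number of scales. Neither part uses Facts 2.2 or 2.3.

**Corollary 3.1.1.** *There is a deterministic online algorithm that brings a server within $k^{o(1)}\delta_t$ of each $v_t$ and moves at most $k^{1+o(1)}\mathrm C^\circ$ in total.*

Indeed, take $N=16k$. Pass a request through SNAP to WFA only when all servers are farther than $2\lambda\delta_t$ from it. Each such request moves WFA by at least $\delta_t$. Hence WFA's cost $W$ satisfies $W\le k\lambda\mathrm C^\circ+W/16$. Forwarding $v_t$ itself, the same argument needs distance $\Omega(k\delta_t)$.

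## 4 A NEAR-OPTIMAL DETERMINISTIC ALGORITHM FOR $k$-CHASING

In $k$-chasing, the offline player may ignore a request of small weight, so we must decide which requests to give to SNAP. We decide by simulating a randomized *guide*, and accept a request when the guide is close to it in expectation.

Let $N=\lceil16kC_k\rceil$, let $\lambda=k^{o(1)}$ be given by Theorem 3.1, and put $\theta=2\lambda^2$. The guide is the algorithm of Fact 2.3, which we may take to be lazy. Its configuration is $\mathbf h_t$. The guide and WFA each receive their requests through a separate instance of SNAP$(N)$.

> **Algorithm 3: Guided SNAP**
>
> 1. Let $x$ be WFA's server nearest to $v_t$, and let $L_t=d(x,v_t)$. If $L_t=0$, play WFA's configuration and go to the next request.
> 2. Set $c_t=\min\{1,g_t(x)/L_t\}$ and $\delta_t=L_t/\theta$.
> 3. In the simulation, give $(v_t,\delta_t)$ to the guide's SNAP independently with probability $c_t$. Compute $\gamma_t=\mathbb E\,(d(v_t,\mathbf h_t)-\lambda\delta_t)^+$ over all of the simulation's randomness.
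> 4. If $\gamma_t\le L_t/(8k\lambda)$, *accept*: give $(v_t,\lambda\delta_t)$ to WFA's SNAP. Play WFA's new configuration with its serving server moved to $v_t$.
> 5. Otherwise *reject*: play WFA's current configuration.

The algorithm uses only the distribution of the guide, so it is deterministic.

**Theorem 4.1.** *In every metric space, Algorithm 3 is $28\beta kC_k\lambda^2$-competitive for $(\theta,\beta)$-sharp costs. Here $\theta=k^{o(1)}$, and the ratio is $\beta k^{1+o(1)}$.*

The proof is in Supplementary Section B. The values of $\beta$ from Section 2.2 give the following bounds.

**Corollary 4.1.1.** *In every metric space, Algorithm 3 is*

*i. $k^{1+o(1)}$-competitive for clustering costs of degree at most $\Gamma$, for each fixed $\Gamma$;*

*ii. $\kappa k^{1+o(1)}$-competitive for $\kappa$-well-conditioned costs.*

The exponent of $k$ cannot be improved. On the uniform metric with $k+1$ points and weights $w=2$, missing a request costs as much as visiting it and returning. The $k$-server lower bound of $k$ therefore applies.

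## 5 POLYNOMIAL ROBUSTNESS FOR LEARNING-AUGMENTED CLUSTERING

Christianson et al. (2023) avoid exponential robustness when the advice stays at bounded distance from the baseline. In clustering there is no such bound, because requests of small weight can draw the advice arbitrarily far away. We restore a bound by freezing advice servers that leave a suitable ball, and show that this costs little.

**Theorem 5.1.** *Fix $\Gamma\ge1$. For every metric space and every $\epsilon\in(0,1]$, there is a deterministic algorithm for clustering costs of degree at most $\Gamma$ that is $(1+\epsilon)$-consistent and has robustness*
$$\frac{k^{1+o(1)}}{\epsilon}+\mathcal O_\Gamma\!\left(\frac{k}{\epsilon^{\Gamma+2}}\right).$$

The proof is in Supplementary Section C. The consistency guarantee has no additive term, and the weights may be arbitrarily small.

## 6 CONCLUDING REMARKS

Smoothed online clustering has deterministic competitive ratio $k^{1+o(1)}$ for every fixed degree, and admits a polynomial tradeoff between consistency and robustness. Three questions remain. (i) Can the factor $k^{o(1)}$ be removed? (ii) Can Algorithm 3 be made efficient? SNAP runs in polynomial time, but we give no such bound for computing $\gamma_t$. (iii) What is the optimal power of $1/\epsilon$ in Theorem 5.1?

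---

# Supplementary Material

## A Proof of Theorem 3.1

Write $u\lesssim u'$ for $u\le2^{\mathcal O(n^2\log n)}u'$, with an absolute implied constant. The quantities $b$, $A^{4n+1}$, $(4S+5)^S$ and $\log k$ are all $\lesssim1$. Also $A\ge120S$ and $A^S=b^n=2^{n^3}$. Put $\Delta=2^{-n^3}\sum_t\delta_t$. Since $r_{\mathrm{lev}(t)}\le A^{4n+1}\delta_t$,
$$\sum_t r_{\mathrm{lev}(t)-S}\lesssim\Delta.\tag{1}$$
Each level is used for only one kind of output: copies, lease answers, or fresh points.

### A.1 Assigning outputs to offline servers

Embed $X$ isometrically in a normed space, and fix any schedule in the definition of $\mathrm C^\circ$. At time $t$, push its server nearest to $v_t$ straight toward $v_t$ until it is within $\delta_t$. Call this server the *sponsor* of $t$. Interpolate linearly between integer times, and return all servers to $x_0$ at time $T+1$. We obtain curves $o_1,\dots,o_k$ whose total length $M$ is at most twice the schedule's cost. We will show that the outputs can be served at cost $\lesssim M+\Delta$.

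The *life* of a lease is $[t_0,t_1]$, where $t_0$ is its opening time and $t_1$ is the time of its $b$th answer, or $T+1$ if there is none. Two facts follow from the algorithm, the first by induction on the level.

- **(F1)** An output of level $j$ is within $2r_j$ of its request. Every hint of a level-$j$ lease is within $2r_{j-1}+S\rho_j\le r_j/5$ of the lease's center.
- **(F2)** Two level-$j$ leases with intersecting lives have centers more than $r_j$ apart.

In particular $d(p_t,v_t)\lesssim\delta_t$, which is the first claim of the theorem.

We give each output $t$ a *carrier* $i(t)\in\{1,\dots,k\}$ and an *error* $e_t$, starting with $i(0)=1$. Let $j=\mathrm{lev}(t)$. If $t$ is not fresh, it repeats an output $s$ of lower level, its *source*. Call $t$ *attached* if $o_{i(s)}([s,t])$ has diameter at most $\rho_j/2$. In that case, let $i(t)=i(s)$ and let $e_t$ be this diameter. All other outputs, including fresh ones, are *detached*. Their carrier is their sponsor, and $e_t=\rho_j/2$.

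Induction and the triangle inequality give two more facts.

- **(F3)** At time $t$, the sponsor and the carrier of $t$ are both within $3r_{\mathrm{lev}(t)}$ of $p_t$.
- **(F4)** Let $t$ be attached, with level $j$ and source $s$. If $s<a<t$, $\mathrm{lev}(a)<j$ and $i(a)=i(t)$, then $d(p_a,p_s)\le6r_{j-1}+\rho_j/2\le\rho_j$. If $t$ is a lease answer, its carrier stays within $r_j/3$ of the lease's center throughout $[s,t]$.

**Lemma A.1.** *Serving every output by its carrier costs $\lesssim M+\Delta+\sum_te_t$.*

*Proof.* We split the offset $p_t-o_{i(t)}(t)$ according to the level at which each part arose. With $s$ the source of $t$, define
$$\xi^q_t=\begin{cases}o_{i(t)}(s)-o_{i(t)}(t)&\text{if }\mathrm{lev}(t)=q\text{ and }t\text{ is attached},\\ p_t-o_{i(t)}(t)&\text{if }\mathrm{lev}(t)=q\text{ and }t\text{ is detached},\\ \xi^q_s&\text{if }\mathrm{lev}(t)>q\text{ and }t\text{ is attached},\\0&\text{otherwise.}\end{cases}$$
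Then $\sum_q\xi_t^q=p_t-o_{i(t)}(t)$ and $\|\xi^q_t\|\le3r_q$.

For each server, list $0$ followed by the vectors $\xi^q_t$ of its outputs of level at most $j$, in time order. Let $V(q,j)$ be the sum, over all servers, of the distances between consecutive entries. The cost to be bounded is at most $M+\sum_qV(q,\infty)$.

Put $E_j=\sum_{\mathrm{lev}(t)=j}e_t$. Outputs of level $q$ have $\|\xi_t^q\|\le60Se_t$, so $V(q,q)\le120SE_q$. We claim that, for $j>q$,
$$V(q,j)\le(4S+5)V(q,j-1)+120SA^{q-j}E_j.\tag{2}$$
To prove this, insert the attached outputs of level $j$ into the lists, and then the detached ones. A detached output inserts $0$ and adds at most $6r_q=120SA^{q-j}e_t$.

If $j$ is a copy level, (F4) and the choice of the latest $s$ show that the source of an attached output is its carrier's latest output of lower level. The insertion repeats an entry and adds nothing.

Now let $j$ be a lease level. An *episode* is the run of answers in one execution of steps 1–2 of RECALL, or the single answer of a call of depth $S$. Consider an episode with hint $h$, and let $i=i(h)$. Between two of its attached answers, server $i$ carries no output of lower level, since by (F4) this would end the episode. By (F2) and (F4), it carries no attached answer of another level-$j$ lease either. The attached answers therefore form one block of entries equal to $\xi^q_h$.

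Let $a\ge h$ be the last output of lower level carried by $i$ before this block. Charge the block $2\|\xi^q_h-\xi^q_a\|$, the cost of going from $\xi_a^q$ to the block and back. This is at most twice the length of the old list between $h$ and $a$.

Consider one step of that list, ending at time $a'$. By (F4), only a lease that is live at $a'$ and has its center within $r_j/3$ of $o_i(a')$ can charge it. By (F2), there is at most one such lease. Within the lease, each call of RECALL takes a hint made after all answers of earlier calls of the same depth. So at most one call per depth charges the step, through at most two episodes. The total increase is at most $4(S+1)V(q,j-1)$, which proves (2).

Apply (2) up to level $q+S$. Each output of higher level adds at most $12r_q$. Summing over $q$ gives
$$\sum_qV(q,\infty)\le240S(4S+5)^S\sum_jE_j+\sum_t r_{\mathrm{lev}(t)-S}.$$
The lemma follows from (1). □

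### A.2 Two ways to charge movement

A direct argument bounds each $E_j$ in terms of $M$, but the number of levels is unbounded. We use two charging schemes whose totals over all levels are $\lesssim M$.

The first covers movement during which a server is not involved in any output of lower level. A server is *$j$-marked* at times $0$ and $T+1$, and whenever it is the sponsor or carrier of an output of level less than $j$. A *$j$-gap* is an interval between consecutive $j$-marks of one server. Its diameter is the diameter of that server's path on the interval.

**Lemma A.2.** *The sum of $\min\{\operatorname{diam}G,r_j\}$, over all $j$ and all $j$-gaps $G$ with $\operatorname{diam}G\ge r_{j-S}$, is $\lesssim M$.*

*Proof.* Fix $m\in\{0,\dots,S\}$, and consider the pairs $(j,G)$ with $\operatorname{diam}G\ge r_{j-m}$. Each $j$-gap lies in exactly one gap of the same server at each lower level. Call a pair a leaf if it contains no such pair of higher level. Every pair is a leaf or contains one.

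The leaves of a server have disjoint interiors, so their values $r_{j-m}$ sum to at most $M$ over all servers. Values decrease geometrically along the ancestors of a leaf, so the sum over all pairs is at most $2M$. Finally, each gap in the statement has some $m$ with $r_{j-m}\le\min\{\operatorname{diam}G,r_j\}\le Ar_{j-m}$. □

The second scheme covers movement near other servers. Let $\nu_i(\tau,r)$ be the number of servers within distance $r$ of $o_i(\tau)$ at time $\tau$. At level $j$, give the movement of server $i$ the weight
$$\omega_{i,j}(\tau)=1-\frac{\nu_i(\tau,r_{j-2S})}{\nu_i(\tau,r_{j+2})}.$$
We refer to the two balls as its *small* and *large* balls. Let $\mu_j(U\times I)$ be the total weighted length traveled in the region $U$ during the interval $I$. Since $1-u\le\ln(1/u)$, telescoping gives $\sum_j\omega_{i,j}(\tau)\le(2S+2)\ln k$. Hence the total masses satisfy
$$\sum_j\|\mu_j\|\lesssim M.\tag{3}$$

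A point $c$ is *$j$-crowded* at a given time if two servers are each at distance less than $10r_{j+1}$ from $c$, and are more than $r_j/2$ apart.

**Lemma A.3.** *Let $c$ be $j$-crowded throughout the interior of an interval $I$. Suppose that during $I$ a server traces a path $P\subseteq B(c,4r_{j+1})$ of diameter $e\in[r_{j-S},r_j]$. If $U$ is the $e$-neighborhood of $P$, then $e\lesssim\mu_j(U\times I)$.*

*Proof.* Put $\zeta=e/(10\log_2k+10)$, so that $\zeta\ge r_{j-2S}$. Let $K_m$ be the largest number of servers, at any time in $I$, in a ball of radius $\zeta$ centered within $2m\zeta$ of $P$. Since $1\le K_m\le k$, some $m\le\log_2k$ has $K_{m+1}\le2K_m$. Choose a ball $B(z,\zeta)$ and a time attaining $K=K_m$, and consider these $K$ servers.

Suppose at least half of them are outside $B(z,2\zeta)$ at some time in $I$. Each of these travels at least $\zeta$ inside $B(z,2\zeta)\subseteq U$. There its small ball holds at most $K_{m+1}\le2K$ servers. Its large ball holds at least one more, because it contains both crowding servers and the small ball cannot. Its weight is thus at least $1/(2K+1)$, and the total weighted length is at least $\zeta/6$.

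Otherwise, at least $K/2$ servers stay in $B(z,2\zeta)$ throughout $I$. The server tracing $P$ travels at least $e/2-3\zeta\ge\zeta$ outside $B(z,3\zeta)$. There its small ball holds at most $K_0\le K$ servers, and its large ball holds at least $K/2$ more. The weighted length is at least $\zeta/3$. □

### A.3 Counting leases

A level-$j$ lease is *calm* if its center is $j$-crowded throughout its life, and *turbulent* otherwise. A lease that never expires is turbulent, since all servers coincide at time $T+1$. The *cylinder* of a lease with center $c$ and life $J$ is $B(c,r_j/2)\times J$. By (F2), the cylinders of one level are disjoint.

**Lemma A.4.** *If $U_j$ is the number of turbulent leases of level $j$, then $\sum_jr_jU_j\lesssim M$.*

*Proof.* Take a turbulent lease of level $j$, with center $c$ and life $[t_0,t_1]$. Let $f$ be the sponsor of $t_0$. At time $t_0$, server $f$ is $(j+1)$-marked and within $r_{j-1}$ of $c$. Let $s<t_0$ be the latest output of level at most $j$ within $3r_{j+1}$ of $c$. Because the lease was opened, either $s$ does not exist or $d(p_s,c)>r_{j+1}$.

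*Case 1: $s$ does not exist, or $f$ is at distance at least $r_j/4$ from $c$ at some time in $[s,t_0]$.* Consider the $(j+1)$-gap of $f$ ending at $t_0$. Either it contains $[s,t_0]$, or it starts at an output farther than $3r_{j+1}$ from $c$. Using (F3) in the latter case, its diameter is at least $r_j/8$. Distinct leases give distinct gaps, so Lemma A.2 bounds their total.

In the remaining cases, $s$ exists and $f$ stays at distance less than $r_j/4$ from $c$ on $[s,t_0]$. Let $u=i(s)$. By (F3), the distance from $o_u(s)$ to $c$ lies between $r_{j+1}-3r_j$ and $3r_{j+1}+3r_j$. Thus $f$ and $u$ make $c$ crowded at time $s$. Let $\tau$ be the first later time at which $c$ is not $j$-crowded. Turbulence gives $\tau\le t_1$.

*Case 2: $f$ reaches distance $r_j/4$ from $c$ by time $\tau$.* This happens after $t_0$. Apply Lemma A.3 to the path of $f$ from $t_0$ until its diameter is $r_j/10$. Then $r_j$ is $\lesssim$ the $\mu_j$-mass of the lease's cylinder, and (3) bounds the total.

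*Case 3: $f$ stays at distance less than $r_j/4$ from $c$ on $[s,\tau]$.* The path of $u$ from time $s$ must reach diameter $r_j$ by time $\tau$, since otherwise $c$ would still be crowded. Lemma A.3 gives
$$r_j\lesssim\mu_j\big(B(c,4r_{j+1})\times[s,\tau]\big).$$
By (3), it suffices to show that a point of space-time lies in at most two such regions of level $j$.

Suppose two regions meet, with centers $c,c'$ and final times $\tau,\tau'$. Then $d(c,c')\le8r_{j+1}$. If $d(c,c')>r_j$, the two sponsors make both centers crowded at time $\min\{\tau,\tau'\}$, a contradiction. So leases whose regions share a point have centers pairwise within $r_j$, and their lives are disjoint by (F2).

Suppose there were three, in order of opening. The opening output of the second lies within $2r_j$ of the center of the third. The time $s$ of the third is therefore no earlier than the opening of the second, which is later than the time $\tau$ of the first. So the first and third regions are disjoint, a contradiction. □

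### A.4 Bounding the errors

We show that $\sum_te_t\lesssim M+\Delta$. By (1), we may ignore outputs with $e_t<r_{\mathrm{lev}(t)-S}$.

*Copies.* Let $t$ be a level-$j$ copy with source $s$, and let $G$ be the $j$-gap of $i(s)$ starting at $s$. If $G$ ends at a time $a<t$, then $d(p_a,v_t)>3r_j$ by the choice of $s$, and (F3) gives $\operatorname{diam}G\ge r_j$. Otherwise $G$ contains $[s,t]$. In both cases $e_t\le\min\{\operatorname{diam}G,r_j\}$. Each gap is charged at most $b$ times, so Lemma A.2 gives a total $\lesssim M$.

*Answers of calm leases.* For an answer $t$ with source $s$, apply Lemma A.3 to the path of $i(s)$ from time $s$ until its diameter is $e_t$. By (F1) and (F3), the resulting region lies in the lease's cylinder. Each lease gives at most $b$ answers, so (3) gives a total $\lesssim M$.

*Answers of turbulent leases.* These contribute at most $b\sum_jr_jU_j\lesssim M$.

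*Fresh outputs.* Consider iteration $j$ of Algorithm 1. Suppose request $t$ skips because output $s$ has been copied $b$ times. Then $p_t$ has level below $j$, and lies within $3r_j$ of every point of $B(p_s,r_j)$. So $s$ never causes another skip at level $j$, and there is at most one skip per $b$ copies. Likewise, every lease either gives $b$ answers or is turbulent.

Thus, if $Z$ requests enter iteration $j$, at most $Z/b+U_{j-1}$ leave it without an output. After $n$ iterations, the number of fresh outputs of level $\ell$ is at most
$$b^{-n}\,|\{t:\ell_t=\ell\}|+\sum_{\ell<j<\ell+2n}U_j.$$
Each has error at most $r_\ell$. By Lemma A.4, their total is $\lesssim\Delta+M$.

Lemma A.1 now gives a $k$-server solution of cost at most
$$2^{\mathcal O(n^2\log n)}\Big(M+2^{-n^3}\sum_t\delta_t\Big).$$
For $n_0$ large enough, the coefficient of $\sum_t\delta_t$ is at most $2^{-n^3/2}\le1/N$. Taking the infimum over schedules proves the theorem with $\lambda=2^{\mathcal O(n^2\log n)}$. □

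## B Proof of Theorem 4.1

Fix the cost sequence and omit the steps with $L_t=0$. By induction on $t$, the numbers $L_t,c_t,\delta_t,\gamma_t$ are deterministic. Let $W$ be the cost of WFA, let $G$ be the expected movement of the guide, and let $R=\sum_{t\text{ rejected}}c_tL_t$.

**The algorithm's cost.** At an accepted step, WFA receives a point within $\lambda^2\delta_t=L_t/2$ of $v_t$, so it moves at least $L_t/2$. Hence
$$\sum_{t\text{ accepted}}L_t\le2W.\tag{4}$$
The detour to $v_t$ and back costs at most $L_t$, and the service cost is zero.

A sampled request leaves the guide within $\lambda\delta_t$ of $v_t$, so $c_t=1$ implies $\gamma_t=0$. A rejected step therefore has $c_t<1$, and its service cost is at most $c_tL_t$. Thus $\mathrm C_{\rm ALG}\le3W+R$.

**Rejected steps.** Put $\gamma_t'=\mathbb E\,(d(v_t,\mathbf h_{t-1})-\lambda\delta_t)^+$. Sampling is independent of the past, so $\gamma_t=(1-c_t)\gamma_t'$, and the guide's expected movement at step $t$ is at least $c_t\gamma_t'\ge c_t\gamma_t$. A rejected step has $L_t<8k\lambda\gamma_t$. Therefore $R\le8k\lambda G$.

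**Accepted steps.** Every realization of the guide is a schedule for the accepted requests $(v_t,\lambda\delta_t)$. By averaging and (4), their value of $\mathrm C^\circ$ is at most
$$G+\sum_{t\text{ accepted}}\gamma_t\le G+\frac{W}{4k\lambda}.$$
Their radii sum to at most $W$. Theorem 3.1 and Fact 2.2 give $W\le k\lambda G+W/4+kW/N$, so $W\le2k\lambda G$.

**The guide.** Sharpness implies $c_t(d(y,v_t)-\delta_t)^+\le\beta g_t(y)$ for every $y$. So the sampled requests have $\mathbb E\,\mathrm C^\circ\le\beta\mathrm C_{\rm OPT}$. Their expected sum of radii is
$$\sum_tc_t\delta_t\le\frac{R+2W}{2\lambda^2}\le6kG.$$
Conditioned on the sample, the guide's input is a fixed sequence. Theorem 3.1 and Fact 2.3 therefore give
$$G\le C_k\Big(\lambda\beta\,\mathrm C_{\rm OPT}+\frac{6kG}{N}\Big)+a_0.$$
Since $N\ge16kC_k$, we get $G\le2C_k\lambda\beta\,\mathrm C_{\rm OPT}+2a_0$. Finally,
$$\mathrm C_{\rm ALG}\le14k\lambda G\le28\beta kC_k\lambda^2\,\mathrm C_{\rm OPT}+28k\lambda a_0.\qquad\square$$

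## C Proof of Theorem 5.1

We prove consistency $1+\mathcal O(\epsilon)$, and the theorem follows by rescaling $\epsilon$. Choose $\eta=\Theta(\epsilon/\Gamma)$ in $(0,1)$ with $\big(\frac{1+\eta}{1-\eta}\big)^\Gamma\le1+\epsilon$, and put $\Lambda=2(4/\eta)^\Gamma/\epsilon$.

**Freezing distant servers.** Let $B_t$ be the least integer power of two that exceeds the optimal cost of the first $t$ requests. If that cost is zero, set $B_t=0$; all requests so far are then free at $x_0$. A *phase* is a maximal interval on which $B_t$ is constant.

Label ADV's servers along minimum matchings. Define ADV′ by letting each server follow its counterpart in ADV when that counterpart is within $\Lambda B_t$ of $x_0$, and stay put otherwise. Then ADV′ moves no more than ADV, and all its servers lie within $\Lambda B_t$ of $x_0$.

ADV′ can pay more for service only when ADV's serving server lies outside this ball. Consider such a step in a phase with $B_t=B>0$. Write $g_t=w\,d(\cdot,v_t)^p$, $u=d(v_t,x_0)$ and $\varrho=\Lambda B$. Then ADV′ pays at most $w(\varrho+u)^p$.

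- If $u\le\eta\varrho$, then ADV pays at least $w(\varrho-u)^p$. So ADV′ pays at most $1+\epsilon$ times as much.
- If $u>\eta\varrho$, then $u>2B$. Fix a schedule of cost at most $B$ through the end of the phase. Its servers stay within $B$ of $x_0$, so it pays at least $w(u/2)^p$. Hence ADV′ pays at most $(4/\eta)^\Gamma$ times as much.

Steps of the second kind cost at most $(4/\eta)^\Gamma B$ in the phase. They occur only if $\mathrm C_{\rm ADV}>\Lambda B$, so their total over all phases is at most $\epsilon\mathrm C_{\rm ADV}$. Therefore $\mathrm C_{\rm ADV'}\le(1+2\epsilon)\mathrm C_{\rm ADV}$.

**Switching.** The rest is a deterministic counterpart of Theorem 5.1 of Christianson et al. (2023). Let ROB be Algorithm 3. Round $k\Lambda B_t+\mathrm C_{\rm ROB}(1,t)$ up to a power of two $D_t$, leaving zero unchanged. Then $D_t$ bounds the distance between ADV′ and ROB at time $t$. Play ADV′ if $\epsilon\,\mathrm C_{\rm ADV'}(1,t)\le D_t$, and play ROB otherwise.

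For each value $D$ of $D_t$, the steps that play ROB form a single interval. Switching to ROB before it, following ROB, and switching back after it each cost at most $D$. Such an interval is nonempty only if $D<\epsilon\,\mathrm C_{\rm ADV'}$. Summing geometrically gives
$$\mathrm C_{\rm ALG}\le(1+6\epsilon)\mathrm C_{\rm ADV'}\le(1+20\epsilon)\mathrm C_{\rm ADV}.$$

On the steps that play ADV′, the cost of ADV′ totals at most $D_T/\epsilon$. Hence
$$\mathrm C_{\rm ALG}\le\Big(6+\frac1\epsilon\Big)D_T=\mathcal O\!\left(\frac{k\Lambda\,\mathrm C_{\rm OPT}+\mathrm C_{\rm ROB}}{\epsilon}\right).$$
Since $\Lambda=\mathcal O_\Gamma(\epsilon^{-\Gamma-1})$, Corollary 4.1.1 gives the stated robustness. □
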